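# KV Cache Compression under Repeated Substitution: When Can a Reliable Replacement Be Maintained?

Claude

*Autonomous unpublished manuscript*

## Abstract

A compressed KV cache is extended and recompressed many times, and after the first compression the full cache is gone. A guarantee for one substitution does not say whether error then accumulates. We prove that it need not. Fix any $B$-bit cache format and a law for future queries. Measure error by the largest output discrepancy that a common append can expose, in mean or root mean square over queries. As long as every prefix has an $\varepsilon$-accurate replacement in that format, a one-pass algorithm maintains a $(1+\gamma)\varepsilon$-accurate replacement in the same format. Its memory is polynomial in $B$, $1/\gamma$ and the value dimension, and polylogarithmic in $1/\varepsilon$, the number of appends and the logit range. For the $p$-th moment of the error, the optimal exponent of $1/\varepsilon$ in the memory is exactly $\max(p-2,0)$. If only current outputs are matched, it is exactly $p$. The general algorithm is not time-efficient. For unchanged-row selection, we show that an efficient eviction rule is already free of drift.

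## 1. Introduction

Long-running inference compresses its KV cache repeatedly. A method can work well once and degrade under many stacked compactions (O'Neill et al., 2026). There are two possible causes. The history may have ceased to admit a small replacement, or a good replacement may still exist while the information needed to find it has been discarded. We ask when the second failure can be avoided.

Anonymous (2026) studies the first step of this process. Two caches with equal attention outputs can separate after a common append, because the output does not reveal normalization mass. That work bounds the effect of one append at one query, for selections and states close to them. It leaves repeated recompression open, and its certificates use the full cache.

Matching mass as well as output protects a replacement against appends (Zweiger et al., 2026; He & Yu, 2026a). It does not protect it against recompression. Suppose every prefix has a replacement of error $\varepsilon$, and after each append we choose the replacement nearest to our current state. The triangle inequality gives only $e_{t+1}\le 2e_t+\varepsilon$. Merge-and-reduce does not apply either, since it needs compressible intermediate blocks, and compressible prefixes can contain incompressible blocks.

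**Contributions.**

- **Drift-free selection.** With $2m-1$ rows, evicting the row of least expected attention stays within a factor two of the omitted-mass level that $m$ rows can sustain in hindsight (Theorem 1).
- **Drift-free maintenance for every format.** Prefix-by-prefix compressibility implies online maintainability, in the same format and with error larger by a factor $1+\gamma$. The algorithm also detects when it can no longer meet the tolerance. This is the main result (Theorem 2).
- **Sharp boundaries.** Memory polylogarithmic in $1/\varepsilon$ becomes impossible if mass is dropped from the error, if only the last prefix is compressible, or if a moment above the second is controlled. We determine the exponent in each case (Theorem 3).

## 2. State substitution under repeated appends

We consider one head. Values lie in a compact convex set $\mathcal V\subset\mathbb R^d$, scaled to have diameter one and translated to contain the origin. The *response* of a cache at query $q$ is

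$$Y(q)=(S(q),N(q))=\sum_i e^{q^\top k_i}(1,v_i),$$

and its output is $A=N/S$. Responses lie in the cone $\mathcal K=\{S\cdot(1,A):S>0,\ A\in\mathcal V\}$. Following He & Yu (2026a), compare two responses over all common appends:

$$\Delta(Y,Y')=\sup_{G\ge0,\ v\in\mathcal V}\left\|\frac{N+Gv}{S+G}-\frac{N'+Gv}{S'+G}\right\|.$$

This is a metric with values in $[0,1]$, and a common append cannot increase it. Locally it measures error relative to the mass.

**Proposition 1 (Replacement coordinates).** *Let $Y,Y'\in\mathcal K$ and $\eta=\log(S'/S)$.*

*(a)* $\max\{\|A-A'\|,\tfrac12\tanh(|\eta|/4)\}\le\Delta\le\|A-A'\|+\tanh(|\eta|/4)$.

*(b) If $\Delta\le1/40$, then $|\eta|\le1/4$ and $\|Y-Y'\|\le20\Delta S$.*

*(c) If $Z=(Z_0,Z_1)\in\mathbb R\times\mathbb R^d$ and $\|Z-Y\|\le\beta S$ with $\beta\le1/2$, then $\pi(Z)=Z_0\cdot(1,\operatorname{proj}_{\mathcal V}(Z_1/Z_0))$ satisfies $\Delta(Y,\pi(Z))\le4\beta$.*

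Part (a) is known up to normalization (Anonymous, 2026; He & Yu, 2026a). Appendix A.1 includes a proof.

**Streams and formats.** A *stream* is a sequence of at most $n$ appended groups of rows, fixed in advance. Let $Y_t=(S_t,N_t)$ be the full response after $t$ groups, with $Y_0=0$. Queries follow a law $\nu$. We assume $|\log S_t(q)|\le\Lambda$ on its support for $t\ge1$. Only $\log\Lambda$ enters the bounds, so attention may be very sharp.

A *$B$-bit format* is any set $\mathcal F$ of at most $2^B$ measurable maps $q\mapsto f(q)\in\mathcal K$. Examples are all caches of $m$ finite-precision rows, whether selected, merged or synthesized, and all $B$-bit inputs to a learned decoder. For $1\le p\le\infty$, define the *replacement risk* and its offline optimum by

$$R_t(f)=\big\|\Delta(Y_t(\cdot),f(\cdot))\big\|_{L^p(\nu)},\qquad \mathrm{opt}_t=\min_{f\in\mathcal F}R_t(f).$$

Thus $\mathrm{opt}_t$ is the error of an ideal compressor that starts afresh from the full cache at time $t$. The *output risk* uses $\|A-A'\|$ in place of $\Delta$.

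**Memory.** A one-pass algorithm knows $\nu$, $\mathcal F$ and the numerical parameters, and has a read-only random string. It sees each group once. We count all bits carried between appends and do not restrict computation within a step. The notation $\widetilde O$ hides constants depending on $p$ and polylogarithmic factors in the parameters, including $n$, $\Lambda$, $1/\varepsilon$ and $1/\delta$.

## 3. Drift-free recovery for unchanged-row selection

Write $S_R$ for the mass of a retained set $R$, and $o=1-S_R/S_t$ for the omitted share at a query. Then

$$o/8\le\Delta\le o. \tag{1}$$

For the upper bound, output error is at most the omitted share (Yang & Li, 2026), and an append only lowers that share. The lower bound follows from Proposition 1(a), since $\tanh(|\log(1-o)|/4)=o/(1+\sqrt{1-o})^2$. Mean omitted share is therefore equivalent to replacement risk at $p=1$.

Consider the following rule. After each append, while more than $h$ rows remain, evict the row with the smallest *score* $\mathbb E_\nu[e^{q^\top k_i}/S_R(q)]$, where $R$ is the current retained set. This is an expected-attention version of TOVA (Oren et al., 2024; compare Devoto et al., 2025). It never uses the mass of evicted rows.

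**Theorem 1 (Selection does not drift).** *Suppose every prefix has a subset of at most $m$ rows with mean omitted share at most $\varepsilon$. For $h\ge m$, the rule has mean omitted share at most*

$$\frac{h+1}{h+1-m}\,\varepsilon$$

*at every time.*

*Proof.* Put $\theta=\varepsilon/(h+1-m)$. We show by induction that each evicted row has score at most $\theta$ when it is evicted. Its mean share of the full mass is then at most $\theta$ from that point on.

Consider an eviction from $R$ at time $t$. Let $T$ be the promised subset and let $\ell=|T\setminus R|$. The scores in $R\setminus T$ sum to

$$\mathbb E\Big[1-\frac{S_{R\cap T}}{S_R}\Big]\le\mathbb E\Big[1-\frac{S_{R\cap T}}{S_t}\Big]\le\varepsilon+\ell\theta=(h+1-m+\ell)\theta.$$

There are at least $h+1-m+\ell$ such rows, so one has score at most $\theta$. This completes the induction. At any time, evicted rows outside $T$ contribute at most $\varepsilon$, and those inside $T$ contribute at most $m\theta$. ∎

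The argument works because a selection error can be assigned to individual rows. In a general format, one stored row may stand for many and errors may cancel, so a different method is needed.

## 4. Drift-free recovery for every cache format

**Theorem 2 (Compressibility implies maintainability).** *Fix $1\le p<\infty$ and put $r=\min(p,2)$. For every query law, every $B$-bit format with $B\ge1$, and all $\varepsilon,\gamma,\delta\in(0,1)$, there is a one-pass algorithm using*

$$\widetilde O\big(d\,B^{2r+3}\,\gamma^{-16}\,\varepsilon^{-\max(p-2,0)}\big)$$

*bits. After each append it either outputs some $\hat f_t\in\mathcal F$ or stops. On every stream, with probability at least $1-\delta$:*

1. *every output satisfies $R_t(\hat f_t)\le(1+\gamma)\varepsilon$;*
2. *the algorithm stops at time $t$ only if $\mathrm{opt}_t>\varepsilon$.*

The algorithm thus lasts as long as the ideal offline compressor does. Each output is certified without the full cache and without any assumption that the stream is compressible.

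For example, let $p\le2$, fix $\gamma$, and let $\Lambda$ and $1/\varepsilon$ be polynomial in $n$. If $B$ and $d$ are $n^{o(1)}$, so is the memory. The tolerance also need not be known. Running copies at tolerances $\varepsilon(1+\gamma)^j$ and using the smallest surviving one gives risk at most $(1+\gamma)^2\max(\varepsilon,\max_{u\le t}\mathrm{opt}_u)$.

### The obstacle is the changing normalization

A simple approach stores the exact response at sampled *probe* queries and fits $f$ to them. It needs about $B\varepsilon^{-p}$ probes, because the risk may come from a fraction $\varepsilon^p$ of the queries. We must compress this table while continuing to update it.

Responses are additive, which suggests a linear sketch. However, accuracy at time $t$ is measured with weights $1/S_t(q)$, and a sketch must fix its weights before seeing the data. Later appends can enlarge $S_t(q)$ by very different factors at different queries. Restarting the sketch with new weights commits an error each time.

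We instead forecast the mass. Each dyadic time interval is sketched relative to an *envelope*, a predicted upper bound on $\log S_t$. The decoded sketch has small error relative to that envelope. It becomes useful once the true mass catches up with the envelope, and it stays useful because mass never decreases. The key step is to choose envelopes so that few intervals are ever left waiting.

### Mass envelopes

Let $Q$ be a finite list of probes. Let $\mathcal L\subset\mathbb R^Q$ be a set of at most $2^b$ vectors, called *profiles*, with $b\ge1$. Vector inequalities are coordinatewise. Take $n$ to be a power of two. Dyadic intervals are the sets $\{i2^j+1,\dots,(i+1)2^j\}\subseteq[1,n]$.

**Proposition 2 (Few pending intervals).** *Suppose profiles $\lambda_1,\lambda_2,\ldots$ arrive online and satisfy $\lambda_u\le\lambda_t+1$ for $u\le t$. Put*

$$H=(b+1)(\log_2n+1)(\lceil\log_2|Q|\rceil+1).$$

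*A deterministic rule using $\widetilde O(b^4)$ bits builds, during each dyadic interval $I$, a growing list of at most $H$ profiles. Let $C_I(t)$ be the coordinatewise maximum of this list, and $C_I$ its final value. Call a completed interval **settled** at time $t$ if $C_I\le\lambda_u+2$ for some $u$ with $\max I\le u\le t$, and **pending** otherwise. Then:*

*(i) $\lambda_t\le C_I(t)+1$ for all $t\in I$;*

*(ii) singletons settle immediately, and at any time at most $2H(b+1)+1$ intervals of each length are pending.*

**Why few intervals are pending.** Give a weight to each profile that could still occur, and raise it whenever an envelope overshoots that profile. A halving rule ensures that the weight overshot during an interval is essentially at most $2H$ times the weight that the stream rules out during it. With a small enough multiplier, total weight stays bounded. Every pending interval has raised the weight of the current profile, so there are few of them. Appendix A.2 gives the proof.

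The maximal settled intervals partition $[1,t]$, and we call them the *cover*. The parent of a cover interval, if it has one, is pending or still in progress. Hence there is a bound

$$P=O(bH\log n)=\widetilde O(b^2)$$

on the total number of cover and pending intervals. At any time, at most $P$ decoding errors affect the estimate.

### Tracking the probe table

**Proposition 3 (Relative tracking).** *Let $0<\beta\le1/10$, $\alpha=\beta/(2500P)$ and $s\ge1$. Suppose that for every $t$:*

*(a) some profile in $\mathcal L$ is within $1/4$ of $\log S_t(q)$ at every $q\in Q$;*

*(b) some $f\in\mathcal F$ satisfies $\sum_{q\in Q}\min\{\Delta(Y_t(q),f(q))/\alpha,1\}^2\le s$.*

*Then a one-pass algorithm using $\widetilde O(d(B+s)b^2+b^4)$ bits maintains estimates $\widehat Y_t$ such that, with probability at least $1-\delta$,*

$$\|\widehat Y_t(q)-Y_t(q)\|\le\beta S_t(q)\qquad\text{for all }t\text{ and all }q\in Q. \tag{2}$$

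Appendix A.3 proves this. Theorem 2 then follows by separating errors by size. Errors of size about $a$ need roughly $B(a/\varepsilon)^p$ probes, but those probes need only accuracy proportional to $a$. For $p\le2$, the resulting $s$ has no polynomial dependence on $1/\varepsilon$. Appendix A.4 gives the details.

The power of $B$ comes from forecasting the mass. If a known family of $2^b$ functions approximates every $\log S_t$ within $1/4$ at all queries, the same proof replaces $B^{2r+3}$ by $Bb^{2r+2}$.

## 5. The output and moment boundaries

**Theorem 3 (Limits of maintenance).** *Fix $\rho\ge1$ and $1\le p<\infty$. For each small $\varepsilon$, there is a query law on $\mathbb R^3$ and a format with $B=O(\log(1/\varepsilon))$, consisting of caches with at most three rows and scalar values, for which the following holds. On streams with $n,\Lambda\le\operatorname{poly}(1/\varepsilon)$, attaining final risk $\rho\varepsilon$ with probability $2/3$ requires:*

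*(i) $\Omega(\varepsilon^{-p})$ bits, if every prefix is promised to have a replacement of output risk at most $\varepsilon$ and only output risk is demanded;*

*(ii) $\Omega(\varepsilon^{-p})$ bits, if $\mathrm{opt}_t\le\varepsilon$ is promised only for the last prefix;*

*(iii) $\Omega(\varepsilon^{2-p})$ bits for $p>2$, even if $\mathrm{opt}_t\le\varepsilon$ for every prefix.*

*For $p=\infty$ and $\varepsilon=1/(20\rho)$, case (iii) requires $\Omega(n)$ bits, with $B=O(\log n)$. These bounds hold even if the answer may lie outside $\mathcal F$. In cases (i) and (ii), $\widetilde O(dB\gamma^{-2}\varepsilon^{-p})$ bits suffice for risk $(1+\gamma)\varepsilon$ in any $B$-bit format.*

Appendix A.5 gives the proof. With Theorem 2, this determines the dependence on accuracy, up to polynomial factors in $B$ and $d$ and polylogarithmic factors in the rest.

| Risk | Compressible prefixes | Optimal exponent of $1/\varepsilon$ |
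|---|---|---|
| Replacement, $p\le2$ | All | $0$ |
| Replacement, $p>2$ | All | $p-2$ |
| Replacement | Last only | $p$ |
| Output | All | $p$ |

Hidden mass therefore has a memory cost. In case (i), every prefix has an almost exact two-row output replacement, yet finding these replacements online takes memory linear in the context length.

## Related work

Anonymous (2026) poses compression as state substitution, and its $1/3$ versus $1/2$ example is the gadget in Theorem 3(i). He & Yu (2026a) develop the append metric and maintain bounded attention states by moment-preserving recompression. They also determine streaming memory for fixed key dictionaries (2026b), and avoid accumulation by compressing each block only once (2026c). Kochetkova et al. (2025) and Haverbeck et al. (2026) use merge-and-reduce, with errors governed by norm bounds or response covariances. These guarantees concern specific constructions or instance classes. To our knowledge, none competes with the best replacement of each prefix in an arbitrary format. Xie & Alanwar (2026) give error certificates for randomized eviction.

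The proofs use several classical ideas. The dyadic structure follows Bentley & Saxe (1980). Proposition 2 combines halving (Littlestone, 1988) with reweighting of the kind used for low-crossing spanning trees (Chazelle & Welzl, 1989). Decoding uses sign sketches (Alon et al., 1999; Charikar et al., 2002) and fits a model class to linear measurements, as in Bora et al. (2017). Separating errors by size follows Indyk & Woodruff (2005). Theorem 3(iii) adapts the disjointness reduction for frequency moments (Alon et al., 1999). The ratio in Theorem 1 resembles the paging ratio of Sleator & Tarjan (1985).

## Limitations

Theorem 2 concerns memory. Its algorithm searches exponentially large sets and keeps auxiliary state beside the cache it outputs. The powers $B^5$ at $p=1$ and $B^7$ at $p=2$ are not claimed to be optimal, and storing exact probes is cheaper when $B$ is large compared with $1/\varepsilon$. Whether nearly linear dependence on $B$ is possible without a power of $1/\varepsilon$ remains open. All results concern one head and a fixed, known query law. The randomized guarantees assume that the stream does not depend on the algorithm's coins, so they do not cover closed-loop generation.

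## Conclusion

In mean or mean-square replacement risk, a history that can be compressed at every step can be kept compressed online with essentially no added error. The required memory is polynomial in the size of the format and nearly independent of accuracy and length. This fails for output matching, so accounting for normalization mass matters for recompression as well as for the next append.

## References

D. Achlioptas. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *JCSS*, 2003.

N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. *JCSS*, 1999.

Anonymous. KV cache compression as state substitution: When does KV compression yield a reliable replacement for the full cache? Under review at ICLR 2027, 2026.

J. Bentley and J. Saxe. Decomposable searching problems I. *Journal of Algorithms*, 1980.

A. Bora, A. Jalal, E. Price, and A. Dimakis. Compressed sensing using generative models. *ICML*, 2017.

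A. Chakrabarti, S. Khot, and X. Sun. Near-optimal lower bounds on the multi-party communication complexity of set disjointness. *CCC*, 2003.

M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. *ICALP*, 2002.

B. Chazelle and E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete & Computational Geometry*, 1989.

A. Devoto, M. Jeblick, and S. Jégou. Expected attention: KV cache compression by estimating attention from future queries distribution. Preprint, 2025.

L. Haverbeck, C. Amo Alonso, A. F. Posada-Moreno, S. Trimpe, and M. Pavone. The risk of KV cache compression. arXiv:2607.01520, 2026.

J. He and D. Yu. Append-observational geometry and nonlinear widths of softmax attention states. arXiv:2611.38381, 2026a.

J. He and D. Yu. Finite-horizon observability and streaming complexity of softmax attention. arXiv:2612.10650, 2026b.

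J. He and D. Yu. Beyond static fidelity: Append-observational distortion for KV cache compression. arXiv:2612.27765, 2026c.

P. Indyk and D. Woodruff. Optimal approximations of the frequency moments of data streams. *STOC*, 2005.

E. Kochetkova, K. Sheth, I. Han, A. Zandieh, and M. Kapralov. Streaming attention approximation via discrepancy theory. *NeurIPS*, 2025.

I. Kremer, N. Nisan, and D. Ron. On randomized one-round communication complexity. *Computational Complexity*, 1999.

N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.

C. O'Neill, A. Sandomirsky, H. Partridge, M. Jayasekara, and M. Kirkby. Still: Amortized KV cache compaction in a single forward pass. arXiv:2606.07878, 2026.

M. Oren, M. Hassid, N. Yarden, Y. Adi, and R. Schwartz. Transformers are multi-state RNNs. *EMNLP*, 2024.

D. Sleator and R. Tarjan. Amortized efficiency of list update and paging rules. *CACM*, 1985.

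P. Xie and A. Alanwar. Error certificates for KV-cache eviction via randomized design. arXiv:2607.21475, 2026.

C. Yang and X. Li. Beyond sparse weights: When is attention compressible? arXiv:2608.21541, 2026.

A. Zweiger, X. Fu, H. Guo, and Y. Kim. Fast KV compaction via attention matching. arXiv:2602.16284, 2026.

## Appendix A. Proofs for repeated substitution

### A.1. Replacement coordinates

Put $x=S/(S+G)$ and $x'=S'/(S'+G)$. The post-append difference is

$$x'(A'-A)+(x'-x)(A-v).$$

The maximum of $|x'-x|$ is $\tanh(|\eta|/4)$, attained at $G=\sqrt{SS'}$. This gives the upper bound in (a). Taking $G=0$ gives the first lower bound. Two values $v$ at distance one give differences that are $|x'-x|$ apart, so one of them has norm at least $|x'-x|/2$. This gives the second.

For (b), $\tanh(|\eta|/4)\le2\Delta\le1/20$ implies $|\eta|\le9\Delta\le1/4$. Hence $|e^\eta-1|\le12\Delta$, and

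$$\|Y'-Y\|\le\sqrt2\,|S'-S|+S\|A'-A\|\le20\Delta S.$$

For (c), we have $Z_0\ge S/2$ and $|\log(Z_0/S)|\le2\beta$. Also

$$\Big\|\frac{Z_1}{Z_0}-A\Big\|=\frac{\|(Z_1-N)-(Z_0-S)A\|}{Z_0}\le2\sqrt2\,\beta.$$

Projection onto $\mathcal V$ does not increase this distance. Now apply (a). ∎

### A.2. Mass envelopes

We prove Proposition 2. A singleton $\{t\}$ uses the list $(\lambda_t)$. Each larger length is handled separately. Fix one, and let its intervals $I_1,I_2,\dots$ start at times $t_1<t_2<\cdots$.

**Weights and costs.** A vector $C$ *overshoots* a profile $\mu$ if $C\not\le\mu+2$. Define

$$D_i=\{\mu\in\mathcal L:\mu+1\ge\lambda_{t_i}\}.$$

This set contains $\lambda_t$ for every $t\ge t_i$. A completed interval $I_j$ *charges* $\mu$ if $\mu\in D_j$ and $C_{I_j}$ overshoots $\mu$.

Let $\mathcal P_i$ be the intervals of this length that are pending at time $t_i-1$. Throughout $I_i$, use the fixed weights

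$$\omega_i(\mu)=\Big(1+\frac1{2H}\Big)^{\#\{I\in\mathcal P_i\,:\,I\text{ charges }\mu\}}.$$

The weight of a set is the sum over its members. Put $W_i=\omega_i(D_i)$, and give each profile $\lambda$ the cost

$$c(\lambda)=\omega_i\{\mu\in D_i:\lambda\text{ overshoots }\mu\}\le W_i.$$

**The rule.** Start $I_i$ with an empty list, threshold $\kappa=W_i/n$, and candidate set $V=\{\lambda\in\mathcal L:c(\lambda)\le\kappa\}$. On receiving $\lambda_t$, perform two steps.

1. If $c(\lambda_t)>\kappa$, double $\kappa$ until $c(\lambda_t)\le\kappa$, and reset $V=\{\lambda\in\mathcal L:c(\lambda)\le\kappa\}$.
2. If the list is empty, or its maximum $C$ fails to satisfy $\lambda_t\le C+1$, replace $V$ by $\{\lambda\in V:\lambda+1\ge\lambda_t\}$. Then add $\lceil\log_2|Q|\rceil+1$ members of $V$ to the list. Choose them so that, in each coordinate, their maximum is at least as large as half of the members of $V$.

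The set $V$ in step 2 is nonempty. Indeed, $\lambda_t$ has cost at most $\kappa$ and passes every filter applied so far.

The required members also exist. In a fixed coordinate, a uniform member of $V$ reaches the lower median with probability at least $1/2$. Independent draws therefore succeed in all coordinates with probability at least $1/2$.

Every added member satisfies $\lambda+1\ge\lambda_t$, which proves (i).

**List length.** Suppose step 2 fires again with the same $\kappa$. At some coordinate, $\lambda_t(q)>C(q)+1$, so the new filter removes at least half of $V$. Thus step 2 fires at most $b+1$ times for each value of $\kappa$. Since all costs are at most $W_i$, there are at most $\log_2n+1$ such values. The list has at most $H$ members.

**Total weight.** Define the decreasing sets

$$F_t=\{\mu\in\mathcal L:\mu+2\ge\lambda_u\text{ for all }u\le t\},\qquad F_0=\mathcal L,$$

and put $\Phi_i=\omega_i(F_{t_i-1})$. These are used only in the analysis. For $\mu\in D_i$ and $u\le t_i$, we have $\mu+2\ge\lambda_{t_i}+1\ge\lambda_u$. Hence $D_i\subseteq F_{t_i-1}$ and $W_i\le\Phi_i$.

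Let $c^*=\max_{t\in I_i}c(\lambda_t)$. The profiles counted by this maximum belong to $F_{t_i-1}$ but not to $F_{t_{i+1}-1}$. Therefore

$$\omega_i(F_{t_{i+1}-1})\le\Phi_i-c^*.$$

The final threshold is at most $2c^*+\Phi_i/n$. If $C_{I_i}$ overshoots $\mu$, then some member of its list does. So the profiles charged by $I_i$ have total $\omega_i$-weight at most $H(2c^*+\Phi_i/n)$. Since $\mathcal P_{i+1}\subseteq\mathcal P_i\cup\{I_i\}$,

$$\Phi_{i+1}\le\Phi_i-c^*+\frac1{2H}\cdot H\Big(2c^*+\frac{\Phi_i}n\Big)=\Big(1+\frac1{2n}\Big)\Phi_i.$$

As $\Phi_1\le2^b$, it follows that $\Phi_i\le2^{b+1}$ for all $i$.

**Pending intervals.** Let $t\in I_i$, and suppose $\ell$ members of $\mathcal P_i$ are still pending at time $t$. Each has an envelope that overshoots $\lambda_t$, so each charges $\lambda_t$. Since $\lambda_t\in F_{t_i-1}$,

$$\Big(1+\frac1{2H}\Big)^\ell\le\omega_i(\lambda_t)\le2^{b+1}.$$

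Using $\log_2(1+x)\ge x$ on $[0,1]$ gives $\ell\le2H(b+1)$. The only other interval that can be pending is $I_i$ itself. This proves (ii).

**Storage.** For each pending interval, store its position, its list and its starting profile. For the interval in progress, also store a frozen copy of these data for $\mathcal P_i$, the number of doublings, and the at most $b+1$ filters since the last reset. These determine $\omega_i$, $c$ and $V$. Over all lengths, we store $O(bH^2\log n)$ profiles of $O(b)$ bits each. The total is $\widetilde O(b^4)$ bits. ∎

### A.3. Relative tracking

We prove Proposition 3. Arrays are indexed by $Q$ and have entries in $\mathbb R^{1+d}$. Multiplication by $e^C$ acts probe by probe. The algorithm aborts if a search below fails or its memory bound is exceeded. Neither happens on the success event.

**A dictionary.** Grids for $\log S$ and $A$ give a finite set $\Gamma$ with $\log|\Gamma|=\widetilde O(d)$ that contains a point within $\alpha S$ of every $Y\in\mathcal K$ with $|\log S|\le\Lambda$. Let $\mathcal G$ consist of the zero array and all arrays obtained from some $f|_Q$ by replacing at most $s$ entries with points of $\Gamma$. Then $\log|\mathcal G|=\widetilde O(B+ds)$.

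Take $f$ from hypothesis (b) and replace its entries with $\Delta>\alpha$. There are at most $s$ of them. By Proposition 1(b), the resulting $g_t\in\mathcal G$ has relative error at most $20\min(\Delta,\alpha)$ at each probe. Hence

$$\max_q\frac{\|Y_t(q)-g_t(q)\|}{S_t(q)}\le20\alpha,\qquad \sum_q\frac{\|Y_t(q)-g_t(q)\|^2}{S_t(q)^2}\le400s\alpha^2. \tag{3}$$

Set $g_0=0$. The algorithm does not know the arrays $g_t$.

**Choosing a profile.** Start with $\widehat Y_0=0$, and assume (2) holds through time $t-1$. Adding the new group to $\widehat Y_{t-1}$ estimates $S_t$ within $S_t/10$, and thus $\log S_t$ within $1/8$. Choose $\lambda_t\in\mathcal L$ within $3/8$ of this estimate at every probe. One exists by hypothesis (a). Then

$$\|\lambda_t-\log S_t\|_\infty\le1/2. \tag{4}$$

Mass is nondecreasing, so $\lambda_u\le\lambda_t+1$ for $u\le t$. Feed $\lambda_t$ to Proposition 2. For every $I\ni t$, we obtain

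$$S_t\le e^{3/2}e^{C_I(t)}\le5e^{C_I(t)}. \tag{5}$$

**Sketching an interval.** Split $I$ into at most $H$ segments on which its envelope is constant. For a segment $\sigma=(u,u']$ with envelope $C_\sigma$, define

$$z_\sigma=e^{-C_\sigma}(Y_{u'}-Y_u)\in\mathbb R^{(d+1)|Q|}.$$

As groups arrive, accumulate $\Pi_\sigma z_\sigma$ and $\Pi'_\sigma z_\sigma$. Both matrices have independent uniform sign entries, and separate matrices are used for every interval and segment. Their number of rows is

$$K=\Theta\big(\log|\mathcal G|+dHs\log(nd|Q|H/\delta)\big),$$

with a sufficiently large constant.

Round updates so that the total error in each counter is at most $\tau=\alpha/\sqrt{d+1}$. By (5), counters have magnitude $O(d|Q|)$, so each takes $\widetilde O(1)$ bits.

The profiles through time $\max I$ depend only on the input and on matrices of intervals that end before $\max I$. Condition on those matrices and on the success of their decoding. The segments, envelopes and vectors $z_\sigma$ of $I$ are then fixed, and the matrices of $I$ remain independent.

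**Decoding an interval.** By (3) and (5), the set $e^{-C_\sigma}(\mathcal G-\mathcal G)$ contains a point within $200\alpha\sqrt s$ of $z_\sigma$. Choose $y_\sigma$ in this set whose image under $\Pi_\sigma$ is nearest to the stored sketch.

For fixed $x$, the quantity $\|\Pi_\sigma x\|/\sqrt K$ lies in $[\frac34\|x\|,\frac54\|x\|]$ except with probability $2e^{-\Omega(K)}$ (Achlioptas, 2003). Take a union bound over the candidates and segments. Except with probability $\delta/(4n)$, every segment satisfies

$$\|z_\sigma-y_\sigma\|\le\tfrac53\cdot200\alpha\sqrt s+\tfrac83\tau\le400\alpha\sqrt s. \tag{6}$$

Use the second sketches to form

$$X=\sum_\sigma e^{C_\sigma}\Big(y_\sigma+\frac1K\Pi_\sigma'^{\top}\Pi'_\sigma(z_\sigma-y_\sigma)\Big).$$

Let $Y_I=\sum_\sigma e^{C_\sigma}z_\sigma$ be the true increment over $I$. Fix a scalar coordinate. Condition on the first sketch matrices and on that column of each $\Pi'_\sigma$. Apart from rounding, this coordinate of $e^{-C_I}(X-Y_I)$ is a weighted sum of independent signs. Since $C_\sigma\le C_I$, its squared coefficients sum to at most

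$$\frac1K\sum_\sigma\|z_\sigma-y_\sigma\|^2\le\frac{400^2Hs\alpha^2}K.$$

By Hoeffding's inequality, all coordinates have magnitude at most $\tau$, except with probability $\delta/(4n)$. Rounding adds at most $\tau$ per segment. We therefore store the second sketches to the finer accuracy $\tau/H$, which still takes $\widetilde O(1)$ bits per counter. It follows that

$$\|X(q)-Y_I(q)\|\le2\alpha e^{C_I(q)}\qquad\text{for all }q.$$

By (3) and (5), some member of $\mathcal G-\mathcal G$ is within $200\alpha e^{C_I(q)}$ of $Y_I(q)$ at every probe. We can thus find $Z_I\in\mathcal G-\mathcal G$ within $202\alpha e^{C_I(q)}$ of $X(q)$ at every probe. Store its two dictionary indices and discard the sketches. This record satisfies

$$\|Z_I(q)-Y_I(q)\|\le204\alpha e^{C_I(q)}. \tag{7}$$

**Closing the induction.** Let $\widehat Y_t$ be the sum of $Z_I$ over the cover at time $t$. For a settled interval, (4) and monotonicity of mass give $C_I\le\log S_t+5/2$. By (7),

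$$\|\widehat Y_t(q)-Y_t(q)\|\le204e^{5/2}P\alpha S_t(q)\le\beta S_t(q).$$

This is (2). There are fewer than $2n$ dyadic intervals. Each fails with probability at most $\delta/(2n)$, given success at earlier times, so the total failure probability is at most $\delta$.

**Storage.** Keep records only for cover and pending intervals. Any other completed interval has a settled ancestor and can never enter the cover. The records take $O(P\log|\mathcal G|)$ bits, and the sketches in progress take $\widetilde O(HK)$ bits. Adding the cost of Proposition 2 gives $\widetilde O(d(B+s)b^2+b^4)$. ∎

### A.4. From probes to replacement risk

We prove Theorem 2. We use the following consequence of Bernstein's inequality. If $\bar X$ averages $m$ independent copies of a variable in $[0,U]$ with mean $\mu$, then for $0<\xi\le1$,

$$\Pr\Big[|\bar X-\mu|>\xi\mu+\frac{2Ux}{\xi m}\Big]\le2e^{-x}. \tag{8}$$

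**Error scales.** Put $J=\lceil\log_2(1/\varepsilon)\rceil$ and $a_j=2^j\varepsilon$ for $0\le j\le J$. Define $\phi_0(z)=\min(z,\varepsilon)^p$. For $j\ge1$, define

$$\phi_j(z)=\min(z,a_j)^p-\min(z,a_{j-1})^p,\qquad \psi_j(z)=a_j^p\,\mathbf 1[z\ge a_j/4].$$

The functions at scale $j$ take values in $[0,a_j^p]$. On $[0,1]$ they satisfy

$$\sum_j\phi_j(z)=z^p,\qquad \sum_j\psi_j(z)\le2\cdot4^pz^p. \tag{9}$$

Let $\xi=c_p\gamma$ for a sufficiently small constant $c_p>0$, and put

$$x=\log\frac{16n(J+1)2^B}{\delta},\qquad K_0=\frac{2x(J+1)}{\xi^2}=\widetilde O(B/\gamma^2).$$

Use the random string to draw a list $Q_j$ of $\lceil K_02^{jp}\rceil$ independent queries from $\nu$.

Apply (8) to $\phi_j(\Delta(Y_t,f))$ and $\psi_j(\Delta(Y_t,f))$ for all $t$, $j$ and $f$. Except with probability $\delta/4$, each average over $Q_j$ differs from its mean $\mu$ by at most

$$\xi\mu+\frac{\xi\varepsilon^p}{J+1}. \tag{10}$$

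**The tracking hypotheses.** Let $t^*$ be the first time with $\mathrm{opt}_{t^*}>2\varepsilon$, or infinity if there is none. It depends only on the stream. For $t<t^*$, fix $f_t$ with $R_t(f_t)\le2\varepsilon$, and write $\Delta_t(q)=\Delta(Y_t(q),f_t(q))$.

By Markov's inequality, the expected number of probes in $Q_j$ with $\Delta_t>1/40$ is at most $|Q_j|(80\varepsilon)^p=O(K_0)$. By (8), the actual number is $O(K_0)$ except with probability $2e^{-x}$.

Let $\mathcal L_j$ consist of the log-mass vectors of members of $\mathcal F$ on $Q_j$, with up to this many entries replaced by multiples of $1/2$ in $[-\Lambda-1,\Lambda+1]$. By Proposition 1(b), hypothesis (a) of Proposition 3 holds, with

$$b=\widetilde O(K_0),\qquad P=\widetilde O(K_0^2).$$

Take $\beta_j=\xi a_j/40$ and $\alpha_j=\beta_j/(2500P)$. Since $r\le2$, we have $\min(z,1)^2\le z^r$. Since $r\le p$, we have $\mathbb E\Delta_t^r\le(2\varepsilon)^r$. The sum in hypothesis (b) therefore has expectation at most

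$$|Q_j|\Big(\frac{2\varepsilon}{\alpha_j}\Big)^r=O\Big(K_0\Big(\frac{a_j}\varepsilon\Big)^{p-r}\Big(\frac{a_j}{\alpha_j}\Big)^r\Big)=\widetilde O\big(K_0^{2r+1}\xi^{-r}\varepsilon^{r-p}\big).$$

By (8), hypothesis (b) holds with $s$ of this order, except with probability $2e^{-x}$. Over all $t<t^*$ and all $j$, the two hypotheses fail with total probability at most $\delta/4$.

Run Proposition 3 on each $Q_j$ with failure probability $\delta/(2(J+1))$. With probability at least $1-\delta$, both (10) and all tracking guarantees before $t^*$ hold. The total memory is

$$\widetilde O\big(dK_0^{2r+3}\xi^{-r}\varepsilon^{r-p}\big)=\widetilde O\big(dB^{2r+3}\gamma^{-(5r+6)}\varepsilon^{r-p}\big),$$

which is within the stated bound.

**Estimating the risk.** At time $t\le t^*$, add the new group exactly to each tracker's estimate from time $t-1$. The result $Z(q)$ is within $\beta_jS_t(q)$ of $Y_t(q)$. This step does not require prefix $t$ to be compressible.

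For $f\in\mathcal F$, put $\widehat\Delta=\Delta(\pi(Z(q)),f(q))$, and write $\Delta$ for the true distance. Proposition 1(c) gives $|\widehat\Delta-\Delta|\le\xi a_j/10$ on $Q_j$. Define

$$E_t(f)=\sum_{j=0}^J\frac1{|Q_j|}\sum_{q\in Q_j}\phi_j(\widehat\Delta).$$

The function $\phi_j$ is $pa_j^{p-1}$-Lipschitz, and for $j\ge1$ it vanishes on $[0,a_j/2]$. Hence $|\phi_j(\widehat\Delta)-\phi_j(\Delta)|$ is at most $p\xi\psi_j(\Delta)$ for $j\ge1$, and at most $p\xi\varepsilon^p$ for $j=0$. Combining this with (9) and (10) bounds the total error by $O(\xi)(R_t(f)^p+\varepsilon^p)$. For small enough $c_p$,

$$|E_t(f)-R_t(f)^p|\le\frac\gamma8\big(R_t(f)^p+\varepsilon^p\big). \tag{11}$$

**Output or stop.** If $\min_fE_t(f)\le(1+\gamma/4)\varepsilon^p$, output a minimizer $\hat f_t$ and update the trackers. Otherwise stop.

By (11), the algorithm does not stop when $\mathrm{opt}_t\le\varepsilon$. Any output satisfies

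$$R_t(\hat f_t)^p\le\frac{1+3\gamma/8}{1-\gamma/8}\,\varepsilon^p\le(1+\gamma)\varepsilon^p.$$

No member of $\mathcal F$ satisfies this at $t^*$, so the algorithm stops by that time. The analysis therefore covers every step that it executes. ∎

### A.5. Output and moment boundaries

We prove Theorem 3 from two results for randomized protocols with error at most $1/3$.

- **Indexing** (Kremer et al., 1999). Alice holds $X\subseteq[M]$ and Bob holds $j\in[M]$. A single message from Alice that lets Bob decide whether $j\in X$ needs $\Omega(M)$ bits.
- **One-way disjointness** (Chakrabarti et al., 2003). Each of $\ell$ players holds a subset of $[M]$. The sets are either pairwise disjoint, or share one common element and are otherwise disjoint. If the players speak once each, in order, deciding which case holds needs $\Omega(M/\ell)$ bits in total.

A one-pass algorithm gives a protocol in which each player appends rows and passes on the memory.

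**Construction.** Let $\mathcal V=[0,1]$ and $M=\lfloor(20\rho\varepsilon)^{-p}\rfloor$. Let $\nu$ be uniform on $q_i=(1,i,i^2)$ for $i\in[M]$. An answer with risk at most $\rho\varepsilon$ then has error at most $1/20$ at every query.

Every stream begins with a *background* row of key zero and value zero. A *spike* of mass $w\le1$ at $j$ has key $(\log w-Lj^2,\,2Lj,\,-L)$, so its weight at $q_i$ is $we^{-L(i-j)^2}$. Take $L$ to be a large multiple of $\log(n/\varepsilon)$. By (1), ignoring all off-target weights changes any response below by at most $\varepsilon/10$ in $\Delta$. We describe the responses with those weights ignored, and each comparison has enough slack to absorb this change.

**Case (i).** Alice appends a unit spike of value zero at each element of $X$. Throughout her turn the output is identically zero, as it is for the background alone.

Bob appends a unit spike of value one at $j$. The output at $q_j$ becomes $1/3$ if $j\in X$ and $1/2$ otherwise. It remains zero elsewhere. The background and one value-one spike of mass $1/2$ or $1$ reproduce this output. Thus $2M+1$ caches suffice for all prefixes.

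An answer with error $1/20$ at $q_j$ solves indexing, so $\Omega(M)=\Omega(\varepsilon^{-p})$ bits are needed.

**Case (ii).** Alice acts as before. Bob appends two rows of value zero, with logits $L(i-j-\frac12)$ and $L(j-i-\frac12)$ at $q_i$. These rows have negligible mass at $q_j$ and carry all but an $\varepsilon/10$ share elsewhere.

The final cache is within $\varepsilon$ of these two rows together with one value-zero row of constant mass $1$ or $2$, according to whether $j\in X$. There are $2M$ such caches. The two possibilities are at $\Delta$-distance about $1/6$ or more at $q_j$, as a unit append of value one shows. An answer with error $1/20$ again solves indexing.

**Case (iii).** Use $\ell=\lceil2/\varepsilon\rceil$ players. Each appends a spike of mass $1/\ell$ and value one at every element of their set.

At any time, every query other than the possible common element has received spike mass at most $1/\ell\le\varepsilon/2$. By (1), each prefix is within $\varepsilon$, at every query, of the background together with at most one spike whose mass is a multiple of $1/\ell$. There are at most $M\ell+1$ such caches.

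The final output is $1/2$ at a common element and at most $\varepsilon/2$ elsewhere. An answer with error $1/20$ at every query therefore decides disjointness. The memory is passed $\ell-1$ times, so its size is $\Omega(M/\ell^2)=\Omega(\varepsilon^{2-p})$.

For $p=\infty$, take $\varepsilon=1/(20\rho)$ and let $M$ be arbitrary. Then $\ell$ is constant and the stream has at most $n=M+\ell$ rows. The same argument gives $\Omega(n)$ bits.

**Upper bounds for (i) and (ii).** Store $\log S_t$ and $A_t$ at $\widetilde O(B\gamma^{-2}\varepsilon^{-p})$ independent probes. Appends are nonexpansive in $\Delta$, so rounding errors at most add, and $\widetilde O(d)$ bits per probe suffice. Apply (8) with $U=1$ to the $p$-th power of either error. This gives (11) for the empirical risk of every $f$ at every time. Whenever some member of $\mathcal F$ has risk at most $\varepsilon$, an empirical minimizer has risk at most $(1+\gamma)\varepsilon$. ∎
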